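# Sharp Bounds for Consistent Perturbations of Endpoint Constraints in Discrete Approximations of Evolution Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the method of discrete approximations for compact-valued Lipschitzian differential inclusions in a Banach space $X$, the Lipschitzian endpoint constraints are loosened by an amount $\eta_N\to0$ that depends on the relaxed local minimizer being approximated. We study how small $\eta_N$ can be if it is prescribed in advance and $\dim X=\infty$. Strong convergence for all problems requires $\eta_N$ to dominate, up to a constant, the approximate Carathéodory modulus of $X$. This is also sufficient when $N^{1-\beta}\eta_N$ is nondecreasing for some $\beta>0$. In some separable reflexive spaces no sequence works. If $X$ attains its optimal Rademacher type $p>1$, the exact condition for problems with an error bound of order $\theta\in(0,1)$ is $\liminf N^{(p-1)/(p-\theta)}\eta_N>0$. For $\theta=1$ the exact condition is $N\eta_N\to\infty$ in every space of nontrivial type, while no sequence works in a space containing $\ell_1$.

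**Key words.** evolution inclusions, discrete approximations, endpoint constraints, error bounds, Rademacher type, vector balancing

**AMS subject classification.** 49M25, 49J53, 34G25, 46B07

## 1 Introduction

This paper is about the accuracy with which endpoint constraints can be retained when an infinite-dimensional control problem is discretized. Given a real Banach space $X\neq\{0\}$, consider the *Bolza problem* $(P)$:

$$\text{minimize}\quad J[x]:=\varphi_0(x(1))+\int_0^1 f(x(t),\dot x(t))\,dt \tag{1.1}$$

over the trajectories of the nonconvex *evolution inclusion*

$$\dot x(t)\in F(x(t))\ \text{ a.e. } t\in[0,1],\qquad x(0)=x_0, \tag{1.2}$$

that satisfy the *endpoint constraints*

$$\varphi_i(x(1))\le0\ \ (1\le i\le m),\qquad \varphi_i(x(1))=0\ \ (m<i\le m+r). \tag{1.3}$$

Mordukhovich [10] derives necessary optimality conditions for $(P)$ from Euler discretizations with $N$ steps, in which (1.3) may be violated by $\ell\eta_N$. Here $\ell$ is a Lipschitz constant of the $\varphi_i$, and $\eta_N$ is the error of an auxiliary approximation of the minimizer. For such *consistent perturbations*, and with $X$ and $X^*$ Asplund, the discrete optimal solutions converge in $W^{1,2}$ to a given relaxed intermediate local minimizer [10, Theorem 3.2]. We ask whether $\eta_N$ can be chosen without knowing the minimizer, and how small it can then be.

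In $\mathbb R^d$ the accuracy of the Euler scheme is well understood. Dontchev and Farkhi [4] proved order one for convex velocity sets. Without convexity, Grammel [5] obtained order $1/2$ and Sandberg [13, 14] obtained order one, showing also that the constant must grow with $d$. In Banach spaces, the related static question is how well averages of $N$ points of a bounded set approximate its convex hull. Maurey's lemma [11] gives the error $O(N^{1/p-1})$ under type $p$, which is sharp in $\ell_p$ for $p\le 2$ [6]. The worst error $c_X(N)$ tends to zero exactly when $X$ has nontrivial type; see Artstein and Kadets [1] and, for recent developments, Ivanov and Kadets [7].

We prove two groups of results for infinite-dimensional $X$.

First, a sequence $(\eta_N)$ can serve all problems only if $c_X(N)=O(\eta_N)$, and the converse holds under a monotonicity condition on $(\eta_N)$ (Theorem 5.2). The lower bound is realized by a single problem with constant $F$ and one convex inequality constraint. Thus having finitely many constraints, which in [10] removes the normal compactness assumptions on the target, does not restore the finite-dimensional rate.

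Second, we find what is gained from an error bound of order $\theta$ for the constraints. If $\theta<1$ and $X$ attains its optimal type $p>1$, the exact threshold is

$$N^{-(p-1)/(p-\theta)},$$

which is $N^{-1/(2-\theta)}$ in Hilbert space (Theorem 6.2). A linear error bound restores order one in every space of nontrivial type, but yields no rate at all in $\ell_1$ (Theorem 6.3). To our knowledge these thresholds are new. For $\theta>0$ they are smaller than $c_X(N)$, so Maurey's estimate alone does not give them.

Section 2 sets up the discrete problems. Section 3 contains the vector balancing tools, and Section 4 turns them into estimates for trajectories. Sections 5 and 6 prove the main theorems.

We write $\mathbb B$ for the closed unit ball of $X$, "clco" for the closed convex hull, and $\|\cdot\|_q$ for the norm of $L^q([0,1];X)$.

## 2 The Bolza Problem and Its Discrete Approximations

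An *arc* is a mapping $x(t)=x_0+\int_0^t\dot x$ with Bochner integrable $\dot x$, and a *trajectory* is an arc satisfying (1.2). The violation of (1.3) is measured by

$$V(x):=\max\big\{0,\ \varphi_i(x)\ (1\le i\le m),\ |\varphi_i(x)|\ (m<i\le m+r)\big\}.$$

Along a trajectory $\bar x$ with $V(\bar x(1))=0$ we impose the hypotheses of [10].

**(H1)** On an open set $U\supset\bar x([0,1])$, the mapping $F$ is $L$-Lipschitzian in the Hausdorff metric and has nonempty compact values in $\gamma\mathbb B$.

**(H2)** $f$ is Lipschitzian on $U\times\gamma\mathbb B$.

**(H3)** All the $\varphi_i$ are $\ell$-Lipschitzian near $\bar x(1)$.

Let $\widehat f(x,\cdot)$ be the largest lower semicontinuous convex function not exceeding $f(x,\cdot)$ on $F(x)$, and define $\widehat J$ by (1.1) with $\widehat f$ in place of $f$. We assume that $\bar x$ is a *relaxed intermediate local minimizer*. This means that, for some $\epsilon>0$, one has $J[\bar x]=\widehat J[\bar x]\le\widehat J[x]$ for all arcs with

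$$V(x(1))=0,\qquad\|x-\bar x\|_\infty<\epsilon,\qquad\|\dot x-\dot{\bar x}\|_2^2<\epsilon .$$

We take $\epsilon$ so small that $\bar x([0,1])+2\epsilon\mathbb B\subset U$ and (H3) holds on $\bar x(1)+2\epsilon\mathbb B$. From now on, a *problem* is a pair $(P,\bar x)$ with all these properties.

Put $h:=1/N$, $t_j:=jh$ and $I_j:=[t_j,t_{j+1})$. A *discrete trajectory* is an arc whose velocity on each $I_j$ is a constant $v_j\in F(x(t_j))$. A *perturbation sequence* $\eta=(\eta_N)$ is a sequence of positive numbers tending to zero. As in [10], the problem $(P_N)$ is to minimize

$$J_N[x]:=\varphi_0(x(1))+h\sum_{j<N}f(x(t_j),v_j)+\|\dot x-\dot{\bar x}\|_2^2$$

over the discrete trajectories satisfying

$$V(x(1))\le\ell\eta_N,\qquad\max_j\|x(t_j)-\bar x(t_j)\|\le\epsilon/2,\qquad\|\dot x-\dot{\bar x}\|_2^2\le\epsilon/2 .$$

**Definition 2.1 (error bounds).** A problem has an *error bound of order* $\theta\in(0,1]$ if there are $\kappa,\rho>0$ such that each trajectory $y$ with $\|\dot y-\dot{\bar x}\|_1\le\rho$ admits a trajectory $z$ with

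$$V(z(1))=0,\qquad\|\dot z-\dot y\|_1\le\kappa V(y(1))^\theta .$$

**Definition 2.2 (universal perturbations).** A perturbation sequence is *consistent* for a problem if $(P_N)$ has optimal solutions for all large $N$ and every sequence of them converges to $\bar x$ in $W^{1,2}$. It is *universal*, or *$0$-universal*, if it is consistent for every problem in $X$. For $\theta\in(0,1]$, it is *$\theta$-universal* if it is consistent for every problem in $X$ with an error bound of order $\theta$.

**Lemma 2.3 (compactness of velocities).** *There is a compact set $K_F\subset\gamma\mathbb B$ that contains, almost everywhere, the velocities of all trajectories and all discrete trajectories lying in $U$.*

**Proof.** Let $A_t$ be the set of points visited by these arcs up to time $t$, and let $\chi$ be the Hausdorff measure of noncompactness. By (H1), $\chi(F(A_t))\le2L\chi(A_t)$. The inclusion

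$$A_{t+\tau}\subset A_t+\tau\operatorname{clco}\big(\{0\}\cup F(A_{t+\tau})\big)$$

therefore gives $\chi(A_{t+\tau})\le2\chi(A_t)$ when $4L\tau\le1$. Since $A_0=\{x_0\}$, we get $\chi(A_1)=0$. Take $K_F:=\operatorname{cl}F(A_1)$. $\triangle$

The next proof follows that of [10, Theorem 3.2], with Lemma 2.3 replacing the Asplund assumptions.

**Lemma 2.4 (criterion for consistency).** *A perturbation sequence is consistent for a problem if and only if there are discrete trajectories $\widehat x_N$ with $\|\dot{\widehat x}_N-\dot{\bar x}\|_1\to0$ and $V(\widehat x_N(1))\le\ell\eta_N$ for all large $N$.*

**Proof.** Necessity is clear. Conversely, the velocities are bounded, so $\widehat x_N\to\bar x$ in $W^{1,2}$ and $J_N[\widehat x_N]\to J[\bar x]$. For large $N$ the feasible set of $(P_N)$ is compact and contains $\widehat x_N$. Hence optimal solutions $x_N$ exist.

Suppose that $\|\dot x_N-\dot{\bar x}\|_2^2\to b>0$ along a subsequence. Put $g_N(t):=f(x_N(t_j),\dot x_N(t))$ on $I_j$. The pairs $(\dot x_N,g_N)$ take values in a fixed compact convex set, so a further subsequence converges weakly in $L^1$ to some $(v,g)$; see [3]. By the Arzelà–Ascoli theorem, $x_N$ converges uniformly to the arc $x$ with $\dot x=v$. Thus $V(x(1))=0$ and $\|x-\bar x\|_\infty\le\epsilon/2$.

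The distance from $(\dot x_N(t),g_N(t))$ to $G(t):=\{(w,f(x(t),w)):w\in F(x(t))\}$ tends to zero uniformly. Mazur's theorem gives $(v(t),g(t))\in\operatorname{clco}G(t)$ a.e., and also $\|v-\dot{\bar x}\|_2^2\le\epsilon/2$. Hence $\widehat f(x(t),v(t))\le g(t)$ a.e. Passing to the limit in $J_N[x_N]\le J_N[\widehat x_N]$ yields $\widehat J[x]+b\le J[\bar x]$, a contradiction. $\triangle$

In particular, a perturbation sequence that eventually dominates a consistent one is consistent.

## 3 Vector Balancing in Banach Spaces

Let $A^{[N]}$ be the set of averages of $N$ points of $A$, with repetitions allowed. The *approximate Carathéodory modulus* and the *balancing modulus* of $X$ are

$$c_X(N):=\sup\big\{\operatorname{dist}(w,A^{[N]}):A\subset\mathbb B\text{ finite},\ w\in\operatorname{co}A\big\},$$

$$s(n):=\sup_{a_1,\dots,a_n\in\mathbb B}\ \min_{\sigma\in\{\pm1\}^n}\ \max_{k\le n}\Big\|\sum_{i\le k}\sigma_ia_i\Big\| .$$

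The space $X$ has *type* $p\in[1,2]$ if $\mathbb E\|\sum\sigma_ia_i\|\le C(\sum\|a_i\|^p)^{1/p}$ for all finite families, where the signs are independent and uniform. Let $p_X$ be the supremum of such $p$. We use three classical facts.

**(F1)** If $X$ has type $p$, then $c_X(N)=O(N^{1/p-1})$ (Maurey; see [11]).

**(F2)** If $\dim X=\infty$, then $X$ contains $2$-isomorphic copies of $\ell_{p_X}^n$ for all $n$ (Maurey and Pisier [9]).

**(F3)** For each finite-dimensional subspace $G\subset X$ there is a closed finite-codimensional subspace $Y_G$ such that $\|g\|\le2\|g+y\|$ for all $g\in G$ and $y\in Y_G$. One intersects the kernels of finitely many unit functionals that norm $G$ within a factor $2$.

The function $s$ is nondecreasing, $s(1)=1$, and

$$s(kn)\le2s(k)s(n). \tag{3.1}$$

Indeed, balance $k$ consecutive blocks of length $n$ separately, and then balance the block sums. Every partial sum then has norm at most $s(k)s(n)+s(n)$. It follows that

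$$s(n)=o(n)\quad\Longrightarrow\quad S_X:=\sum_{i\ge0}2^{-i}s(2^i)<\infty, \tag{3.2}$$

because if $s(2^d)\le2^d/4$, then term $i+d$ of this series is at most half of term $i$.

Passing from balancing estimates to Carathéodory estimates is a known technique [12]. We also need the opposite direction, with control of all partial sums. The proof combines Maurey's counting of averages [11] with the partial coloring method of Beck [2] and Spencer [15].

**Proposition 3.1 (from averages to partial sums).** *Let $\beta>0$. Suppose that $kc_X(k)\le\omega(k)$ for all $k$ and that $k^{-\beta}\omega(k)$ is nondecreasing. Then $s(n)\le C_\beta\,\omega(n)$ for all $n$.*

**Proof.** Note that $\omega\ge c_X(1)\ge1$. Put $\Lambda_j:=\Lambda(j+1)^2$, where the absolute constant $\Lambda\ge1$ is so large that

$$\sum_{j\ge0}\Lambda_j^{-1}\ln(3e\Lambda_j)\le1/10 .$$

Let $a_1,\dots,a_n\in\mathbb B$ and $2^d\le n<2^{d+1}$. For $0\le j\le d$, the *blocks of level $j$* are the dyadic intervals of length $\nu=2^{d-j}$ contained in $\{1,\dots,n\}$. There are at most $n/\nu$ of them. Every initial segment is a disjoint union of blocks, at most one from each level.

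We claim that the signed sums over a block $I$ of level $j$ can be covered by at most $(3e\Lambda_j)^{\nu/\Lambda_j}$ balls of radius

$$\lambda_j:=2\Lambda_j2^{-\beta j}\omega(n)\ge2\Lambda_j\omega(\nu).$$

Let $k:=\lfloor\nu/\Lambda_j\rfloor$. If $k=0$, one ball suffices, since $\nu<\Lambda_j$. Otherwise, each signed sum lies in $\nu\operatorname{co}A$, where $A:=\{\pm a_i:i\in I\}$. Its distance from $\nu A^{[k]}$ is at most $\nu c_X(k)\le2\Lambda_j\omega(k)\le\lambda_j$. The number of points of $A^{[k]}$ is at most

$$\binom{2\nu+k}{k}\le(3e\nu/k)^k\le(3e\Lambda_j)^{\nu/\Lambda_j},$$

which proves the claim.

Label each $\sigma\in\{\pm1\}^n$ by choosing, for every block, a covering ball containing its signed sum. There are at most $e^{n/10}$ labels, so some label is shared by at least $2^ne^{-n/10}$ sign vectors. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. Hence two vectors $\sigma',\sigma''$ with the same label differ in more than $n/4$ places.

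The coefficients $(\sigma_i'-\sigma_i'')/2\in\{0,\pm1\}$ give a sum of norm at most $\lambda_j$ on each block of level $j$. All their partial sums are therefore bounded by $\sum_j\lambda_j\le C_\beta'\omega(n)$. Fewer than $3n/4$ vectors remain unsigned. Repeating the argument on these gives

$$s(n)\le C_\beta'\,\omega(n)\sum_{i\ge0}(3/4)^{\beta i}.\qquad\triangle$$

The next bound depends on the total norm of the vectors and not on their number.

**Lemma 3.2 (balancing with small total norm).** *Let $D\subset\gamma\mathbb B$ be a union of $M$ sets of diameter at most $\delta$. Any finite sequence $(a_i)$ in $D$ with $\sum\|a_i\|\le\delta n$, where $n\in\mathbb N$, can be signed so that all partial sums have norm at most $M\gamma+4\delta s(n)$.*

**Proof.** Assign each term to one of the $M$ sets. Within each set, pair the first term with the second, the third with the fourth, and so on. The members of a pair will receive opposite signs. Order the pairs by their later index. Their differences have norms at most $\delta$ and total norm at most $\delta n$.

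Split the sequence of differences into at most $n$ consecutive groups of total norm in $[\delta,2\delta)$ and a remainder of total norm less than $\delta$. Balancing the group sums bounds all partial sums of signed differences by $2\delta s(n)+2\delta\le4\delta s(n)$. An initial segment of $(a_i)$ consists of an initial segment of pairs and at most $M$ further terms. $\triangle$

## 4 Quantitative Approximation by Discrete Trajectories

In this section we fix a problem and assume that $S_X<\infty$. Let $M(\delta)\ge1$ be the least number of sets of diameter at most $\delta$ that cover $(K_F-K_F)/2$. A *step function* is a function constant on each $I_j$. The following lemma uses repeated halving, in the spirit of Lovász, Spencer and Vesztergombi [8].

**Lemma 4.1 (sampling a velocity).** *Let $u$ be measurable with values in $K_F$ a.e., and let $v$ be a step function with $\|u-v\|_1\le\Delta$. Let $\delta>0$ and $n:=\lceil(N\Delta+1)/\delta\rceil$. There are points $\tau_j\in I_j$, outside any prescribed null set, such that the step function $\widetilde u$ with values $u(\tau_j)$ satisfies*

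$$\|\widetilde u-v\|_1\le\Delta+h,\qquad\max_k\Big\|\int_0^{t_k}(\widetilde u-u)\,dt\Big\|\le h\big(1+2\gamma M(\delta)+8S_X\delta s(n)\big).$$

**Proof.** Discard the prescribed null set and the points where $u\notin K_F$. The mean of $(u,\|u-v\|)$ over $I_j$ lies in the closed convex hull of its remaining values. Hence, for some $d$, we can choose in every $I_j$ a list of $2^d$ points on which the averages of $u$ and of $\|u-v\|$ are within $h$ of their means.

For lists $\mathcal L_j$ of common length $2^i$, define the *positions* and the *cost* by

$$h2^{-i}\sum_{j<k}\sum_{\tau\in\mathcal L_j}u(\tau)\quad(k\le N),\qquad h2^{-i}\sum_{j<N}\sum_{\tau\in\mathcal L_j}\|u(\tau)-v(\tau)\| .$$

Initially the positions are within $h$ of $\int_0^{t_k}u$, and the cost is at most $\Delta+h$.

Suppose the lists have length $2^i\ge2$ and cost at most $\Delta+h$. Split each list into pairs $(\tau,\tau')$, and order the vectors $a=(u(\tau)-u(\tau'))/2$ by increasing $j$. Since $v(\tau)=v(\tau')$, their total norm is at most $2^{i-1}(N\Delta+1)\le\delta2^{i-1}n$. Sign them by Lemma 3.2, keeping $\tau$ for a plus sign and $\tau'$ for a minus sign. By (3.1), each position changes by at most

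$$h2^{1-i}\big(\gamma M(\delta)+8\delta s(2^{i-1})s(n)\big).$$

The same bound holds if all signs are reversed. The two resulting costs have the old cost as their average, so one of the two choices does not increase it. Make that choice for $i=d,\dots,1$ and add the estimates. $\triangle$

**Proposition 4.2 (passing between continuous and discrete time).** *There is $C_0\ge1$, depending only on $S_X$, $\gamma$ and $L$, with the following properties.*

**(i)** *Let $z$ be a trajectory with $\|z-\bar x\|_\infty\le\epsilon$, and let $v$ be a step function with $\|\dot z-v\|_1\le\Delta$. For $\delta>0$ put*

$$R:=h\Big(M(\delta)+\delta\,s\big(\lceil(N\Delta+1)/\delta\rceil\big)\Big). \tag{4.1}$$

*If $C_0R\le\epsilon$, there is a discrete trajectory $x$ with*

$$\|x(1)-z(1)\|\le C_0R,\qquad\|\dot x-v\|_1\le\Delta+C_0R .$$

**(ii)** *If $x$ is a discrete trajectory with $\|x-\bar x\|_\infty\le\epsilon$ and $C_0h\le\epsilon$, there is a trajectory $y$ with $\|\dot y-\dot x\|_1\le C_0h$.*

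**Proof.** We use the standard discrete Filippov construction. Let an arc $y$ have constant velocity $u_j\in F(\xi_j)$ on $I_j$, where $\|\xi_j-y(t_j)\|\le\lambda$ and $\xi_j+e^L\lambda\mathbb B\subset U$. Define a discrete trajectory $x$ by choosing $v_j\in F(x(t_j))$ nearest to $u_j$. The numbers $b_j:=\lambda+\|x(t_j)-y(t_j)\|$ satisfy $\|v_j-u_j\|\le Lb_j$ and $b_{j+1}\le(1+Lh)b_j$. Thus the construction is well defined and

$$\|\dot x-\dot y\|_\infty\le Le^L\lambda. \tag{4.2}$$

For (i), apply Lemma 4.1 to $u=\dot z$, avoiding the times at which (1.2) fails. Let $y$ be the arc with velocity $\widetilde u$, and put $\xi_j:=z(\tau_j)$. Then (4.2) applies with $\lambda=(1+3\gamma+8S_X)R$, and both estimates follow.

For (ii), regard $x$ as an arc on the mesh with $2N$ steps and apply (4.2) with $\lambda=\gamma h/2$. Repeat on the meshes with $4N,8N,\dots$ steps. The changes of velocity sum to at most $Le^L\gamma h$ in $L^\infty$, and all the balls involved lie in $U$ if $C_0\ge(L+1)e^L\gamma$. The limit is a trajectory, since $F$ is continuous with closed values. $\triangle$

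## 5 Sharp Perturbations for General Endpoint Constraints

Our counterexamples have a common form. Take uniformly bounded finite sets $A_k$, points $w_k\in\operatorname{co}A_k$ and summable weights $\delta_k>0$. Put

$$K:=\sum_k\delta_kA_k,\qquad w:=\sum_k\delta_kw_k .$$

The set $K$ is compact. The *test problem* has zero cost, $\ell=1$, and the constraints

$$\dot x(t)\in K,\qquad x(0)=0,\qquad\|x(1)-w\|\le0. \tag{5.1}$$

Choose measurable functions $\bar u_k\colon[0,1]\to A_k$ with integrals $w_k$. The arc $\bar x$ with velocity $\sum\delta_k\bar u_k$ is feasible. It is a relaxed intermediate local minimizer, because $\widehat J$ takes only the values $0$ and $\infty$. The endpoints of the discrete trajectories form the set $K^{[N]}=\sum\delta_kA_k^{[N]}$. Hence $(P_N)$ is infeasible whenever

$$\operatorname{dist}(w,K^{[N]})>\eta_N. \tag{5.2}$$

To obtain (5.2) for infinitely many $N$, we must prevent the earlier summands from compensating for the error in a later one.

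**Lemma 5.1 (removing a finite-dimensional subspace).** *Let $\dim X=\infty$ and let $E\subset X$ be a finite-dimensional subspace. There is $b_E>0$ such that for every $N$ one can find a finite set $A\subset\mathbb B$ and $w\in\operatorname{co}A$ with*

$$\operatorname{dist}(w,A^{[N]}+E)\ge b_E\,c_X(N).$$

**Proof.** Fix a bounded projection $\Pi$ onto $E$, and put $Q:=I-\Pi$ and $d:=\dim E$. Choose a finite $A_0\subset\mathbb B$ and $w_0\in\operatorname{co}A_0$ with $\operatorname{dist}(w_0,A_0^{[N]})\ge c_X(N)/2$. Let $G:=Q(\operatorname{span}A_0)$.

The space $Y_G\cap\ker\Pi$ is infinite-dimensional. By John's theorem there is a linear map $H$ from $E$ into it with $\|e\|\le\|He\|\le d\|e\|$. Put $T:=Q+H\Pi$. Its range lies in $\ker\Pi$, and $\|T\|\le C_E:=\|Q\|+d\|\Pi\|$.

For $x\in\operatorname{span}A_0$, (F3) gives $\|Qx\|\le2\|Tx\|$, and hence $\|H\Pi x\|\le3\|Tx\|$. For every $e\in E$ it follows that

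$$\|x\|\le5\|Tx\|=5\|Q(Tx-e)\|\le5\|Q\|\,\|Tx-e\| .$$

Take $A:=TA_0/C_E$, $w:=Tw_0/C_E$ and $b_E:=1/(10\|Q\|C_E)$. $\triangle$

**Theorem 5.2 (universal perturbations).** *Let $\dim X=\infty$ and let $\eta$ be a perturbation sequence.*

**(i)** *If $c_X(N)/\eta_N$ is unbounded, there is a test problem for which $(P_N)$ is infeasible for infinitely many $N$.*

**(ii)** *If $N^{1-\beta}\eta_N$ is nondecreasing for some $\beta>0$, then $\eta$ is universal if and only if $c_X(N)=O(\eta_N)$.*

**Proof.** To prove (i), suppose that $\delta_j,N_j,A_j,w_j$ have been chosen for $j<k$. Let $E$ be the span of these $A_j$, and put

$$\delta_k:=2^{-k}\min\{1,\eta_{N_1},\dots,\eta_{N_{k-1}}\}.$$

Choose $N_k$, larger than its predecessors, with $\delta_kb_Ec_X(N_k)>2\eta_{N_k}$. Take $A_k$ and $w_k$ from Lemma 5.1 with $N=N_k$.

In any element of $K^{[N_k]}-w$, the summands with $j<k$ lie in $E$. Those with $j>k$ have total norm at most $2\sum_{j>k}\delta_j\le\eta_{N_k}$. Thus (5.2) holds for every $N=N_k$.

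Necessity in (ii) follows from (i). For sufficiency, Proposition 3.1 gives $s(n)\le Cn\eta_n=o(n)$, so $S_X<\infty$ by (3.2). Let $v_N$ be the step function formed by the means of $\dot{\bar x}$ over the $I_j$. Then $\Delta_N:=\|\dot{\bar x}-v_N\|_1\to0$, and so $n_N:=\lceil N\Delta_N+1\rceil=o(N)$.

Take $z=\bar x$, $v=v_N$ and $\delta=1$ in Proposition 4.2(i). By the monotonicity assumption, $N\eta_N\to\infty$, and for large $N$ the quantity (4.1) satisfies

$$\frac{R_N}{\eta_N}\le\frac{M(1)}{N\eta_N}+C\Big(\frac{n_N}{N}\Big)^\beta\longrightarrow0 .$$

We obtain discrete trajectories with

$$\|\dot{\widehat x}_N-\dot{\bar x}\|_1\le2\Delta_N+C_0R_N\to0,\qquad V(\widehat x_N(1))\le\ell C_0R_N=o(\eta_N).$$

Lemma 2.4 completes the proof. $\triangle$

## 6 Sharp Perturbations under Error Bounds

For $1\le p\le2$ and $0\le\theta\le1$ with $\theta<p$, put

$$\alpha(p,\theta):=\frac{p-1}{p-\theta}.$$

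This exponent arises as follows. A violation $d$ can be removed in continuous time by a correction of size $d^\theta$. Discretizing that correction creates a new violation of order $h^{1-1/p}d^{\theta/p}$, which equals $d$ when $d=h^{\alpha(p,\theta)}$. The next proof makes this precise by a penalization argument.

**Proposition 6.1 (improved feasibility).** *Let $X$ have type $p>1$, and let the problem have an error bound of order $\theta$. Then there are discrete trajectories $x_N$ with $\|\dot x_N-\dot{\bar x}\|_1\to0$ and*

$$V(x_N(1))=o(N^{-\alpha(p,\theta)})\ \text{ if }\theta<1,\qquad V(x_N(1))=O(N^{-1})\ \text{ if }\theta=1 .$$

**Proof.** By (F1) and Proposition 3.1, $s(n)=O(n^{1/p})$, so Section 4 applies. We may assume $\rho\le\epsilon$. Put $C_1:=C_0+\kappa(1+\ell C_0)^\theta$, and let $x_N$ minimize

$$\Phi[x]:=V(x(1))^\theta+\frac1{2C_1}\|\dot x-\dot{\bar x}\|_1$$

over the compact set $\mathcal D_N$ of discrete trajectories with $\|\dot x-\dot{\bar x}\|_1\le\rho$. Applying Proposition 4.2(i) to $\bar x$, as in the preceding proof, shows that $\mathcal D_N\ne\emptyset$ for large $N$ and that $\Phi[x_N]\to0$. Hence $\|\dot x_N-\dot{\bar x}\|_1\to0$ and $d_N:=V(x_N(1))\to0$.

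Fix $\delta\in(0,1]$. The constants $C_2,C_3,C_4$ below do not depend on $\delta$ or $N$. Consider large $N$ with $h\le d_N\le1$. Proposition 4.2(ii) gives a trajectory $y$ with

$$\|\dot y-\dot x_N\|_1\le C_0h,\qquad V(y(1))\le(1+\ell C_0)d_N .$$

The error bound then gives a trajectory $z$ with

$$V(z(1))=0,\qquad\|\dot z-\dot x_N\|_1\le\Delta:=C_1d_N^\theta .$$

We use Proposition 4.2(i) with $v=\dot x_N$. Since $N\Delta\ge1$, we have $\lceil(N\Delta+1)/\delta\rceil\le3N\Delta/\delta$, and thus

$$R\le hM(\delta)+C_2(\delta h)^{1-1/p}d_N^{\theta/p}. \tag{6.1}$$

Both $\Delta$ and $R$ tend to zero. So for large $N$ the proposition applies and yields $x'\in\mathcal D_N$ with

$$V(x'(1))\le\ell C_0R,\qquad\|\dot x'-\dot x_N\|_1\le\Delta+C_0R .$$

The inequality $\Phi[x_N]\le\Phi[x']$ now gives

$$d_N^\theta\le(\ell C_0R)^\theta+\tfrac12d_N^\theta+\tfrac12R .$$

Once $R\le1$, this implies $d_N\le C_3R$. Combining it with (6.1), we obtain

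$$d_N\le C_4\max\big\{M(\delta)h,\ (\delta h)^{\alpha(p,\theta)}\big\}\quad\text{for all large }N. \tag{6.2}$$

With $C_4\ge1$, this also holds when $d_N<h$.

For $\theta=1$, take $\delta=1$. For $\theta<1$ we have $\alpha:=\alpha(p,\theta)<1$, so (6.2) gives $\limsup N^\alpha d_N\le C_4\delta^\alpha$. Since $x_N$ does not depend on $\delta$, we may let $\delta\downarrow0$. $\triangle$

**Theorem 6.2 (threshold under Hölder error bounds).** *Let $\dim X=\infty$, let $0\le\theta<1$, and let $\eta$ be a perturbation sequence.*

**(i)** *If $X$ has type $p>1$ and $\liminf N^{\alpha(p,\theta)}\eta_N>0$, then $\eta$ is $\theta$-universal.*

**(ii)** *If $\liminf N^{\alpha(p_X,\theta)}\eta_N=0$, then $\eta$ is not $\theta$-universal.*

*Consequently, if $X$ has type $p_X>1$, then $\eta$ is $\theta$-universal if and only if $\liminf N^{\alpha(p_X,\theta)}\eta_N>0$. If $p_X=1$, no perturbation sequence is $\theta$-universal.*

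**Proof.** For $\theta>0$, assertion (i) follows from Proposition 6.1 and Lemma 2.4. For $\theta=0$, apply (F1) and Theorem 5.2(ii) to a sequence $cN^{1/p-1}$ dominated by $\eta$.

To prove (ii), write $p:=p_X$ and $\alpha:=\alpha(p,\theta)$, and let $\delta_k:=2^{-k}$. Choose increasing integers $N_k$ and define $n_k$ so that

$$\eta_{N_k}<\frac{\delta_k}{16}N_k^{-\alpha},\qquad n_k:=\big\lfloor N_k^{(1-\theta)/(1-\theta/p)}\big\rfloor\in[1,N_k].$$

*Step 1: construction.* The copies of $\ell_p^n$ in (F2) can be found in any subspace $Y$ of finite codimension $d$. Indeed, split the basis of a copy of $\ell_p^{n(d+1)}$ into $n$ groups of size $d+1$. The span of each group contains a nonzero vector of $Y$, and these vectors have disjoint supports.

We can therefore choose successive subspaces

$$E_k\subset\bigcap_{j<k}Y_{E_1+\dots+E_j}$$

with bases $e_{k,0},\dots,e_{k,n_k}$ satisfying $|a|_p\le\|\sum_ia_ie_{k,i}\|\le2|a|_p$, where $|\cdot|_p$ is the $\ell_p$-norm. By (F3), the partial sums of any convergent series $\zeta=\sum\zeta_k$ with $\zeta_k\in E_k$ have norm at most $2\|\zeta\|$. Hence

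$$\|\zeta_k\|\le4\|\zeta\|\quad\text{for all }k. \tag{6.3}$$

Consider the test problem (5.1) with

$$A_k:=\{0\}\cup\{e_{k,0}+e_{k,i}:1\le i\le n_k\},\qquad w_k:=\frac1{2N_k}\sum_{i=1}^{n_k}(e_{k,0}+e_{k,i}).$$

*Step 2: infeasibility.* In an element of $K^{[N_k]}-w$, the coefficient of each $e_{k,i}$ with $i\ge1$ is an odd multiple of $\delta_k/(2N_k)$. By (6.3),

$$\operatorname{dist}(w,K^{[N_k]})\ge\frac{\delta_kn_k^{1/p}}{8N_k}\ge\frac{\delta_k}{16}N_k^{-\alpha}>\eta_{N_k}.$$

So every $(P_{N_k})$ is infeasible. This settles the case $\theta=0$.

*Step 3: the error bound.* Let $\theta>0$, let $y$ be any trajectory, and put $W:=4V(y(1))$. By (6.3), the continuous summation map from the compact product $\prod A_k$ onto $K$ is injective, and hence a homeomorphism. Thus $\dot y=\sum\delta_ku_k$ with measurable $u_k\colon[0,1]\to A_k$.

Let $\mu_{k,i}$ be the measure of the set where $u_k=e_{k,0}+e_{k,i}$. The coordinates of $y(1)-w$ in $E_k$ are

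$$a_{k,i}=\delta_k\Big(\mu_{k,i}-\frac1{2N_k}\Big)\quad(i\ge1),\qquad a_{k,0}=\sum_{i\ge1}a_{k,i},$$

and $|a_k|_p\le W$ by (6.3). Put $D_k:=\sum_{i\ge1}|a_{k,i}|$. By changing $u_k$ on a set of measure at most $D_k/\delta_k$, we can make every $\mu_{k,i}$ equal to $1/(2N_k)$. Do this for all $k$. Since $\operatorname{diam}A_k\le4$, we obtain a trajectory $z$ with

$$z(1)=w,\qquad\|\dot z-\dot y\|_1\le4\sum_kD_k. \tag{6.4}$$

Hölder's inequality and the nonnegativity of the $\mu_{k,i}$ give

$$D_k\le n_k^{1-1/p}W,\qquad D_k\le a_{k,0}+\delta_kn_k/N_k .$$

Moreover, $|a_{k,0}|\le\min\{W,\delta_k\}$. Using $\min\{a,b\}\le a^\theta b^{1-\theta}$ and the choice of $n_k$, we find

$$\begin{aligned}D_k&\le\min\{W,\delta_k\}+\min\big\{n_k^{1-1/p}W,\ \delta_kn_k/N_k\big\}\\&\le W^\theta\delta_k^{1-\theta}\big(1+n_k^{1-\theta/p}N_k^{\theta-1}\big)\le2W^\theta\delta_k^{1-\theta}.\end{aligned}$$

Since $\sum\delta_k^{1-\theta}<\infty$, (6.4) is an error bound of order $\theta$. $\triangle$

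For example, the threshold in $L^q[0,1]$ is $N^{-(q-1)/(q-\theta)}$ if $1<q\le2$, and $N^{-1/(2-\theta)}$ if $2\le q<\infty$.

The space $X=(\bigoplus_n\ell_1^n)_{\ell_2}$ is separable and reflexive, so [10, Theorem 3.2] applies to it, but $p_X=1$. In this space that theorem cannot hold with any perturbation sequence fixed in advance. Furthermore, $V(x(1))=\|x(1)-\bar x(1)\|$ in the test problems. Hence the convergence in [10, Lemma 3.1] can be arbitrarily slow there, even at the endpoint and for the best choice of discrete trajectories.

**Theorem 6.3 (threshold under linear error bounds).**

**(i)** *If $p_X>1$, a perturbation sequence is $1$-universal if and only if $N\eta_N\to\infty$.*

**(ii)** *If $X$ contains an isomorphic copy of $\ell_1$, no perturbation sequence is $1$-universal.*

**Proof.** Sufficiency in (i) follows from Proposition 6.1 and Lemma 2.4. For necessity, suppose that $N\eta_N\le C$ on an infinite set $\mathcal N$. For each $N$, the set of $\lambda\in[0,1]$ with $\operatorname{dist}(N\lambda,\mathbb Z)\ge1/4$ has measure $1/2$. Hence some $\lambda$ has this property for infinitely many $N\in\mathcal N$. Take $\|e\|>4C$, and consider (5.1) with $K=\{0,e\}$ and $w=\lambda e$. It has a linear error bound with $\kappa=1$, and (5.2) holds for those $N$.

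For (ii), choose vectors $e_i$ and $c>0$ with $c|a|_1\le\|\sum a_ie_i\|\le|a|_1$. Let $\delta_k:=2^{-k}$, and choose increasing $N_k$ with $\eta_{N_k}<c\delta_k/2$. Repeat the preceding construction with $n_k=N_k$, using distinct vectors $e_i$ as the $e_{k,i}$. Step 2 gives

$$\operatorname{dist}(w,K^{[N_k]})\ge c\delta_k/2>\eta_{N_k}.$$

In Step 3 we now have $\sum_kD_k\le V(y(1))/c$, so (6.4) is a linear error bound. $\triangle$

Two questions are not settled here. We do not know whether the monotonicity assumption in Theorem 5.2(ii) can be dropped in every space; by Theorem 6.2 it is unnecessary when $X$ has type $p_X$. Theorem 6.3 also leaves open the spaces with $p_X=1$ that contain no copy of $\ell_1$.
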